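# Random Projections under Arbitrary Source Conditions: Sharp Compression Bounds and the Role of Operator Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral algorithms with random projections have been analyzed under general source conditions whose index function $\phi$ is operator monotone, analytic, or a product of the two. The recent analysis of Wang and Wang rests on a bound for the compression error $P\phi(C)P-\phi(PCP)$. We determine how far this bound and the resulting learning rates extend. First, we find the worst-case compression error of every function up to absolute constants. It has the best possible order for $t\log(1/t)$, but loses a full logarithm for an index function that is bi-Lipschitz and analytic away from the origin. The same example closes the gap between the bounds $\delta\sqrt{\log(1/\delta)}$ and $\delta\log(1/\delta)$ of Aleksandrov and Peller for Lipschitz functions of operators. Second, we show that the structural assumptions on $\phi$ can be dropped from the learning rates exactly when $s\ge\alpha-1/\beta$, where $s,\alpha,\beta$ are the smoothness, embedding and capacity exponents. Third, we find the order of the smallest adequate Gaussian sketch for every admissible $\phi$. It is the effective dimension if and only if $\phi$ is comparable to an operator monotone function.

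## 1 Introduction

In kernel regression, the attainable accuracy depends on how the regression function is distributed over the eigenfunctions of the integral operator $L_K$. A general source condition describes this by an index function $\phi$, requiring $f_\rho=\phi(L_K)g$ with $g$ of bounded norm. An algorithm only sees a perturbation of $L_K$, so its analysis usually needs $\phi$ to behave well on perturbed operators. This is why $\phi$ is commonly taken to be operator monotone, possibly times a regular factor (Mathé and Pereverzev, 2003; Bauer et al., 2007; Lin et al., 2020).

Random projections add a second perturbation. Sketching and Nyström sub-sampling replace the empirical covariance $C_n$ by $PC_nP$, where $P$ has small rank. The quality of $P$ is measured by $\|C^{1/2}(I-P)\|^2$, where $C$ is the population covariance.

Optimal rates for projected algorithms under Hölder source conditions are due to Rudi et al. (2015), Yang et al. (2017) and Lin and Cevher (2020). Myleiko et al. (2019) treated structured index functions. Without projections, Fischer and Steinwart (2020) and Zhang et al. (2024) used an embedding property to reach rough targets, and Gupta and Sivananthan (2025) removed the factorization of $\phi$ in the classical setting. The closest work is Wang and Wang (2026), which combines projections, unbounded targets and general source conditions. Its index functions are operator monotone, analytic, or composite. Its new tool bounds $\|P\phi(C_n)P-\phi(PC_nP)\|$ through Cauchy's formula. It leaves open lower bounds that reflect the projection, and it does not decide whether the restrictions on $\phi$ are needed.

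Our contributions are the following.

**The exact compression error.** Theorem 1 determines the worst-case compression error of every function. Only the behavior of $\phi(t)/t$ within single dyadic scales matters. The earlier estimates known to us concern operator monotone or analytic functions, or the trace (Laptev and Safarov, 1996).

**A sharp counterexample.** Theorem 2 shows that bi-Lipschitz index functions can lose a logarithm, and no more. Aleksandrov and Peller (2011) left open whether the logarithm in their bound for Lipschitz functions of self-adjoint operators is necessary, and proved that its square root is. We know of no later improvement. Our example shows that the full logarithm is necessary.

**The statistical role of structure.** For $s\ge\alpha-1/\beta$, optimal rates need no structure on $\phi$ (Theorem 5). For every smaller $s$, they can fail polynomially even when the sample-size requirement is amply met (Theorem 3). Theorem 4 shows that our projection error is sharp. Corollary 2 identifies operator monotonicity as the exact condition for sketching at the effective dimension.

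**Notations.** Constants in $\lesssim$ and $\asymp$ may depend on the constants in the assumptions and the filter, but not on $n,m,\lambda,a$. We write $\|\cdot\|$ for operator and Hilbert space norms, $\preceq$ for the Loewner order, and $[X,R]=XR-RX$. All proofs are in the Appendix.

## 2 Preliminaries

We observe $n$ i.i.d. pairs with $y_i=f_\rho(x_i)+\varepsilon_i$, $x_i\sim\rho_{\mathcal X}$ and $\mathbb E(\varepsilon_i\mid x_i)=0$.

### 2.1 RKHS and Operators

Let $K$ be a measurable kernel with $K(x,x)\le1$, whose separable RKHS $\mathcal H$ embeds injectively in $L^2(\rho_{\mathcal X})$. Let $(\mu_j,e_j)$ be the eigenpairs of $L_K$, with $\mu_j$ non-increasing. Put $C=\mathbb E\,K_x\otimes K_x$ and $\mathcal N(\lambda)=\operatorname{Tr}C(C+\lambda)^{-1}$. The Sobolev norms are
$$\|f\|_\gamma^2=\sum_j\mu_j^{-\gamma}\langle f,e_j\rangle_\rho^2 .$$
For $f\in\mathcal H$ and $\gamma\in[0,1]$, we have $\|f\|_\gamma=\|C^{(1-\gamma)/2}f\|_{\mathcal H}$.

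### 2.2 General Source Condition

For $s>0$, let $\mathcal C_s$ consist of the continuous functions $\phi$ on $[0,1]$ that vanish at $0$, are positive elsewhere, and have $\phi^2(t)/t^s$ non-decreasing. The source set is $\Omega_\phi=\{\phi(L_K)g:\|g\|_\rho\le1\}$. Define the *envelope*
$$\bar\phi(a)=a\max_{a\le t\le1}\frac{\phi(t)}t\ \ge\ \phi(a).$$
Up to a constant, it is the least operator monotone majorant of $\phi$. The next lemma records this essentially classical fact (cf. Peetre, 1968). In our statements, operator monotone functions are non-negative and defined on $[0,\infty)$.

**Lemma 1.** *Let $\phi\in\mathcal C_s$ and $s'=\min\{s,2\}$. For $0<a\le b\le1$,*
$$(b/a)^{s'/2}\le\bar\phi(b)/\bar\phi(a)\le b/a.\tag{1}$$
*Every operator monotone $\psi\ge\phi$ satisfies $\psi\ge\bar\phi$, and one such $\psi$ satisfies $\psi\le4\bar\phi$.*

## 3 Spectral Algorithms and Random Projections

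Let $Sf=n^{-1/2}(f(x_i))_i$, $C_n=S^*S$ and $\mathbf y=n^{-1/2}(y_i)_i$. A filter of qualification $\tau\ge1$ is a family $g_\lambda$ such that, for $t\in[0,1]$,
$$t^q|g_\lambda(t)|\le E\lambda^{q-1}\quad(0\le q\le1),\qquad t^q|1-tg_\lambda(t)|\le F\lambda^q\quad(0\le q\le\tau).$$
For an orthogonal projection $P$ on $\mathcal H$, the projected estimator is
$$f^{rp}_{n,\lambda}=Pg_\lambda(PC_nP)PS^*\mathbf y .$$
We write $f_{n,\lambda}$ when $P=I$. The projection may depend on the inputs and on independent randomness. We call it *$a$-accurate* if both $\|C^{1/2}(I-P)\|^2$ and $\|C_n^{1/2}(I-P)\|^2$ are at most $a$. The *Gaussian sketch* of dimension $m$ projects onto $\operatorname{Ran}(S^*\mathbf G^\top)$, where $\mathbf G\in\mathbb R^{m\times n}$ has i.i.d. standard normal entries.

Let $\mathcal D$ be the set of real positive semidefinite matrices, of any size, with trace at most one. These are exactly the empirical covariances of kernels bounded by one. Indeed, $\sum_ic_iv_iv_i^\top$ is obtained from the linear kernel and the sample of all vectors $\sum_i\pm\sqrt{c_i}\,v_i$. The *compression error* of $\phi$ is
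$$\Gamma_\phi(a)=\sup\big\{\|P\phi(\Sigma)P-\phi(P\Sigma P)\|:\ \Sigma\in\mathcal D,\ \|\Sigma^{1/2}(I-P)\|^2\le a\big\},$$
where $P$ ranges over orthogonal projections.

## 4 Main Results

The statistical results use four assumptions.

**Assumption 1 (Noise condition).** $\mathbb E(\varepsilon^2\mid x)\le\sigma^2$.

**Assumption 2 (Eigenvalue decay condition).** $\mu_j\asymp j^{-\beta}$ with $\beta>1$. Hence $\mathcal N(\lambda)\asymp\lambda^{-1/\beta}$ on $(0,1]$.

**Assumption 3 (Embedding condition).** $\sum_j\mu_j^\alpha e_j^2(x)\le A^2$ almost surely, for some $\alpha\in[1/\beta,1]$.

This gives $\langle K_x,(C+t)^{-1}K_x\rangle\le A^2t^{-\alpha}$. By Fischer and Steinwart (2020, Lemma 17), for $\eta\in(0,1]$ the event
$$\mathcal S_\eta=\big\{-\tfrac14(C+\eta)\preceq C_n-C\preceq\tfrac14(C+\eta)\big\}$$
has probability at least $1-\delta$ whenever
$$n\ge c_\delta\,\eta^{-\alpha}\log(2/\eta),\tag{2}$$
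with $c_\delta$ independent of $n$ and $\eta$.

**Assumption 4 (General source condition).** $f_\rho\in\Omega_\phi$ with $\phi\in\mathcal C_s$, and
$$\phi(t)\le c_\phi(t/\lambda)^\tau\phi(\lambda)\qquad(0<\lambda\le t\le1).\tag{3}$$

Condition (3) says that the qualification covers $\phi$. Nothing else is required of $\phi$. Define $\lambda_n$ and $r_n$ by
$$\phi^2(\lambda_n)\lambda_n^{1/\beta}=\phi^2(1)/n,\qquad r_n=\lambda_n^{-\gamma}\phi^2(\lambda_n).$$
Then $r_n$ is the minimax lower bound of Wang and Wang (2026, Theorem 1).

### 4.1 Sharp Bounds for the Compression Error

Put $h(x)=\phi(x)/x$. Call $X,Y\in\mathcal D$ a *pair at scale* $t\in(0,1]$ if both spectra lie in $[t/4,t]$. Define
$$W_\phi(a)=\sup\ t\,\|h(X)R-Rh(Y)\|,$$
where the supremum is over all $t$, all pairs at scale $t$, and all matrices $R$ with $\|R\|\le1$ and $\|XR-RY\|\le a$.

**Theorem 1.** *There is an absolute constant $c\ge1$ such that, for every $\phi:[0,1]\to\mathbb R$ with $\phi(0)=0$ and every $a\in(0,1]$,*
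$$c^{-1}W_\phi(a)\le\Gamma_\phi(a)\le c\,W_\phi(a).$$

A covariance has eigenvalues at many scales, and a projection mixes them. The theorem says that the resulting errors never accumulate.

**Corollary 1.** *If $\phi$ is not linear, then $\Gamma_\phi(a)\gtrsim a$. Moreover, $\Gamma_\phi(a)\lesssim a$ if and only if*
$$t\,\|h(X)R-Rh(Y)\|\lesssim\|XR-RY\|\tag{4}$$
*uniformly over $t$, pairs at scale $t$, and $R$. This holds whenever $\phi\in C[0,1]\cap C^2(0,1]$ and $t\phi''(t)$ is bounded.*

Thus the optimal order is attained by $t^q$ for all $q>1$. It is also attained by $t\log(1/t)$, which is not Lipschitz, and by $t\sin(\log t)$, which is not differentiable at $0$. On the other hand, no bound on the first derivative is enough.

**Theorem 2.** *Every Lipschitz $\phi$ with $\phi(0)=0$ has $\Gamma_\phi(a)\lesssim a\log(2/a)$. Conversely, for every $\eta\in(0,1)$ there is a continuous $\phi$ with $\phi(0)=0$, real analytic on $(0,\infty)$, with $|\phi'-1|\le\eta$, such that for all small $a$,*
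$$\Gamma_\phi(a)\gtrsim a\log(1/a).$$
*For the same $\phi$ and all small $a$, there are symmetric matrices $Z_1,Z_2$ with spectra in $[0,1]$ such that*
$$\|Z_1-Z_2\|\le a,\qquad\|\phi(Z_1)-\phi(Z_2)\|\gtrsim a\log(1/a).$$

This function is a legitimate index function. It satisfies (3) with $\tau=1$. Since $t\phi'(t)/\phi(t)\ge(1-\eta)/(1+\eta)$, it belongs to any prescribed $\mathcal C_s$ with $s<2$ when $\eta$ is small.

**Remark 1.** Aleksandrov and Peller (2010) proved that if $f$ is Lipschitz on an interval of length at most one containing both spectra, then
$$\|f(Z_1)-f(Z_2)\|\lesssim\operatorname{Lip}(f)\,a\log(2/a)\qquad\text{for }\|Z_1-Z_2\|\le a\le1.\tag{5}$$
Their 2011 example has order $a\sqrt{\log(2/a)}$. The last part of Theorem 2 shows that (5) is sharp.

### 4.2 Lower Bounds for Sobolev Norm Learning

The first obstruction is present even without a projection.

**Theorem 3.** *Let $1/\beta<\alpha\le1$, $0<s<\alpha-1/\beta$, $\gamma\in[0,s]$ and $B\ge3$, and let the noise be standard Gaussian. There exist a kernel and marginal satisfying Assumptions 2 and 3, a function $\phi\in\mathcal C_s$ satisfying (3) for a finite $\tau$, a constant $c>0$, and an infinite set of sample sizes $n$ along which the following hold.*

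1. *We have $n\ge\lambda_n^{-B}$. Least squares on $\operatorname{span}\{e_j:\mu_j>\lambda_n\}$ has squared $\gamma$-error $O_{\mathbb P}(r_n)$, uniformly over $\Omega_\phi$.*
2. *For every filter, all large $n$ in the set and every $\lambda>0$, some $f_\rho\in\Omega_\phi$ satisfies*
$$\mathbb P\big(\|f_{n,\lambda}-f_\rho\|_\gamma^2\ge n^c\,r_n\big)\ge\tfrac14 .$$

This includes gradient descent and spectral cutoff, whose qualification is unlimited. The usual difficulty for $s<\alpha-1/\beta$ is that $C_n$ does not concentrate at level $\lambda_n$. Here it does, since $B$ is arbitrary. The loss occurs because sampling leaks a large low-frequency coefficient into a nearby higher frequency.

The second obstruction comes from the projection. It applies to every kernel in the class and to every estimator with values in the sketched space.

**Theorem 4.** *Let Assumptions 2 and 3 hold, and let $\phi\in\mathcal C_s$ satisfy (3). Let $\gamma\in[0,1]$, let $P$ be the Gaussian sketch of dimension $m$, and suppose (2) holds with $\eta=\mu_{2m}$ and $\delta=1/3$. There is a deterministic $f_\rho\in\Omega_\phi$ such that, with probability at least $1/3$,*
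$$\inf_{v\in\operatorname{Ran}P}\|v-f_\rho\|_\gamma\gtrsim m^{\beta\gamma/2}\,\bar\phi(m^{-\beta}).$$

### 4.3 Learning Rates for General Random Projections

Each obstruction corresponds to one term of the following bound.

**Theorem 5.** *Let Assumptions 1–4 hold, $0\le\gamma\le\min\{s,1\}$, $\lambda\in(0,1]$ and $0\le a\le\lambda$. Suppose (2) holds with $\eta=\lambda$, and $P$ is $a$-accurate with probability at least $1-\delta$. Then, with probability at least $1-3\delta$,*
$$\|f^{rp}_{n,\lambda}-f_\rho\|_\gamma\lesssim\frac{\lambda^{-\gamma/2}}{\sqrt\delta}\left[\phi(\lambda)+\frac{\sigma}{\sqrt{n\lambda^{1/\beta}}}+\frac{\bar\phi(\lambda)}{\sqrt{n\lambda^\alpha}}+\Delta_*\right],\qquad\Delta_*=\bar\phi(\lambda)\Big(\frac a\lambda\Big)^{1-\gamma/2}.$$

Theorem 2 of Wang and Wang (2026) needs structure on $\phi$ and a second, $\phi$-dependent sample-size condition. Neither is needed here. Their dependence on $\delta$ is logarithmic, under a stronger noise assumption, and we do not improve it.

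**Remark 2.** If $s\ge\alpha-1/\beta$, then (1) gives $\bar\phi^2(\lambda)\lesssim\lambda^{\alpha-1/\beta}$, so the third term is at most of order $(n\lambda^{1/\beta})^{-1/2}$. The rate $r_n$ is then attained for every admissible $\phi$, provided (2) holds at $\lambda_n$ and $\Delta_*\lesssim\phi(\lambda_n)$. For smaller $s$, this conclusion still holds if $\phi$ is operator monotone, since then $\bar\phi=\phi$. It also holds if $\phi(t)\lesssim t$, which covers the analytic and composite classes. By Theorem 3 it fails for general $\phi$. So $s=\alpha-1/\beta$ is the exact boundary for dropping structure.

### 4.4 Learning Rates for Gaussian Sketches

Define
$$m_n=\lambda_n^{-1/\beta}\left(\frac{\bar\phi(\lambda_n)}{\phi(\lambda_n)}\right)^{\frac{2}{\beta(2-\gamma)}}.$$

**Corollary 2.** *Let Assumptions 1–4 hold with $s>\alpha-1/\beta$. Let $\gamma\in[0,1]$ with $\gamma<s$, let $P$ be the Gaussian sketch of dimension $m$, and let $n$ be large.*

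1. *For each $\delta$ there is $C_\delta$ such that $m\ge C_\delta m_n$ implies $\|f^{rp}_{n,\lambda_n}-f_\rho\|_\gamma^2\le C_\delta r_n$ with probability at least $1-\delta$.*
2. *If $m\le m_n$, then for some $f_\rho\in\Omega_\phi$, with probability at least $1/3$,*
$$\inf_{v\in\operatorname{Ran}P}\|v-f_\rho\|_\gamma^2\gtrsim(m_n/m)^{\beta(s'-\gamma)}\,r_n .$$
3. *We have $m_n\asymp\mathcal N(\lambda_n)$ if and only if $\phi\asymp\psi$ on $[0,1]$ for an operator monotone $\psi$.*

**Remark 3.** For powers, $m_n$ is the dimension that Lin and Cevher (2020) and Wang and Wang (2026) proved sufficient. It exceeds the effective dimension only for $s>2$, in line with the saturation of kernel approximation (Wenzel, 2026). For general $\phi$, the excess also occurs in the mis-specified setting. The index function of Appendix C can be built with any $s<1$, and its ratio $\bar\phi(\lambda_n)/\phi(\lambda_n)$ exceeds a positive power of $n$ infinitely often.

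## 5 Conclusion

The compression bound is governed by operator Lipschitz continuity of $\phi(t)/t$ on single scales. The learning rates are governed by the least operator monotone majorant of $\phi$, which also fixes the necessary sketch size. Two limitations remain. Theorem 3 concerns a deterministic regularization parameter, and Theorem 4 concerns Gaussian sketches. Data-driven parameters and other projections would need further arguments.

## Appendix

### A Proofs of Theorem 1 and Corollary 1

Constants in the proof of Theorem 1 are absolute. We use a standard passage from commutators to differences (cf. Aleksandrov and Peller, 2010).

**Lemma 2.** *Let $X,Y$ be symmetric, $\|R\|\le1$ and $Z_1=X\oplus Y$. There is $Z_2$, orthogonally similar to $Z_1$, such that $\|Z_1-Z_2\|\le\frac12\|XR-RY\|$ and, for every function $f$,*
$$\|f(X)R-Rf(Y)\|\le6\|f(Z_1)-f(Z_2)\|.$$

*Proof.* Let $V=\begin{pmatrix}0&R\\-R^\top&0\end{pmatrix}$, $U=e^{V/2}$ and $Z_2=UZ_1U^\top$. Then $\|[f(Z_1),V]\|=\|f(X)R-Rf(Y)\|$ and $\|[f(Z_1),U]\|=\|f(Z_1)-f(Z_2)\|$. Duhamel's formula gives the first claim. Since $\|[f(Z_1),V^l]\|\le l\|[f(Z_1),V]\|$, the exponential series gives
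$$\|[f(Z_1),U]\|\ge\tfrac12(2-\sqrt e)\,\|[f(Z_1),V]\|\ge\tfrac16\|[f(Z_1),V]\|.\qquad\square$$

**Lower bound in Theorem 1.** Write $\Gamma=\Gamma_\phi(a)$. Let $0\prec Z\preceq Z'\preceq Z+aI$ with $Z'\in\mathcal D$. Put $M=(Z^{1/2},\,(Z'-Z)^{1/2})$ and $\Sigma=M^\top M\in\mathcal D$, and let $P$ project onto the first block. Then $\|\Sigma^{1/2}(I-P)\|^2=\|Z'-Z\|\le a$ and $\phi(\Sigma)=M^\top h(Z')M$. On the first block,
$$P\phi(\Sigma)P-\phi(P\Sigma P)=Z^{1/2}(h(Z')-h(Z))Z^{1/2}.$$
Therefore
$$\|h(Z')-h(Z)\|\le\Gamma\,\|Z^{-1}\|.\tag{6}$$
Applying this to scalars in steps of length at most $a$ gives
$$|h(x)-h(y)|\le\frac{4\Gamma}t\Big(1+\frac{|x-y|}a\Big),\qquad x,y\in[t/4,t].\tag{7}$$

Now take $t,X,Y,R$ as in the definition of $W_\phi(a)$. We show $t\|h(X)R-Rh(Y)\|\lesssim\Gamma$ in three cases.

If $t\le4a$, subtract the constant $h(t)$ from $h$ and use (7).

If $t>1/4$, both matrices have size at most $16$. In their eigenbases, $|R_{xy}|\le1$ and $|x-y||R_{xy}|\le a$. By (7), each entry of $h(X)R-Rh(Y)$ has modulus at most $8\Gamma/t$.

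If $4a<t\le1/4$, split each of $X,Y$ in its eigenbasis into at most four diagonal blocks of trace at most $1/2$. It suffices to treat one pair of blocks. Lemma 2 gives $Z_1,Z_2\in\mathcal D$ with $\|Z_1-Z_2\|\le a/2$. The matrix $Z=Z_1-\frac a2I$ satisfies $Z\succeq\frac t8I$ and $Z\preceq Z_i\preceq Z+aI$ for $i=1,2$. Two applications of (6) give $\|h(Z_1)-h(Z_2)\|\le16\Gamma/t$, and Lemma 2 finishes this case.

**Upper bound in Theorem 1.** Write $W=W_\phi(a)$ and $t_k=2^{-k}$, and choose $J$ with $t_J\le a<2t_J$. Let $I_k=(t_k/2,t_k]$ for $0\le k<J$, and $I_J=[0,t_J]$.

*Step 1: subtracting a linear function at each scale.* Scalar pairs with $R=\min\{1,a/|x-y|\}$ show that $h$ oscillates by at most $W/\min\{t,a\}$ on $[t/4,t]$. Summing over dyadic intervals gives $|h(x)-h(t_J)|\le2W/x$ for $0<x\le t_J$. Hence $\psi_j(x)=\phi(x)-h(t_j)x$ satisfies
$$\sup_{I_k}|\psi_j|\lesssim\frac Wa\,t_k\,(1+|k-j|),\qquad0\le j,k\le J.\tag{8}$$

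*Step 2: overlaps of spectral subspaces.* Fix admissible $\Sigma,P$, and put $T=P\Sigma P$, $\Pi_k=\mathbf 1_{I_k}(\Sigma)$ and $Q_j=P\mathbf 1_{I_j}(T)$. For given $j,k$, let $X$ be the restriction of $\Sigma$ to $\operatorname{Ran}\Pi_k$, let $Y$ be the restriction of $T$ to $\operatorname{Ran}Q_j$, and let $R=\Pi_kQ_j$. Then
$$XR-RY=\Pi_k(I-P)\cdot(I-P)\Sigma^{1/2}\cdot\Sigma^{1/2}Q_j .$$
The three factors have squared norms at most $2a/t_k$, $a$ and $t_j$. For $k=J$, the first bound holds because $t_J\le a$. Thus
$$\|XR-RY\|\le a\sqrt{2t_j/t_k}.\tag{9}$$
Let $t=\max\{t_j,t_k\}$. If $|j-k|\ge2$, one of $X,Y$ is at least $t/2$ and the other has norm at most $t/4$. The triangle inequality gives $\|XR-RY\|\ge\frac t4\|R\|$, as in Davis and Kahan (1970). So
$$\|\Pi_kQ_j\|\lesssim\frac{a\sqrt{t_j/t_k}}{\max\{t_j,t_k\}},\qquad|j-k|\ge2.\tag{10}$$

*Step 3: one pair of scales.* We claim that
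$$\|\psi_j(X)R-R\psi_j(Y)\|\lesssim W\,(1+(j-k)_+)\sqrt{t_j/t_k}.\tag{11}$$
For $|j-k|\ge2$, combine (8) and (10), noting that $t_k(1+k-j)\le t_j$ when $k\ge j$. For $|j-k|\le1$ with $\max\{j,k\}=J$, use (8) and $\|R\|\le1$.

In the remaining case, $X,Y$ is a pair at scale $t$, and $\|XR-RY\|\le2a$ by (9). We have
$$\psi_j(X)R-R\psi_j(Y)=X\big(h(X)R-Rh(Y)\big)+(XR-RY)\big(h(Y)-h(t_j)\big).$$
The first term has norm at most $2W$, by the definition of $W$ applied to $R/2$. The second has norm at most $2W$ by Step 1.

*Step 4: summation.* Let $D=P\phi(\Sigma)P-\phi(T)$. Linear functions have no compression error, so $D=P\psi_j(\Sigma)P-\psi_j(T)$ for every $j$. Inserting $\sum_k\Pi_k=I$ and using (11),
$$\|Q_iDQ_j\|\lesssim W\sum_k\|Q_i\Pi_k\|\,(1+(j-k)_+)\sqrt{t_j/t_k}.$$
Let $i\le j$. For $k\le i+1$, bound $\|Q_i\Pi_k\|$ by $1$. For $k\ge i+2$, (10) bounds it by a multiple of $a/\sqrt{t_it_k}$, and $\sum_{k\le J}a/t_k\le4$. Both ranges give
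$$\|Q_iDQ_j\|\lesssim W(1+j-i)\,2^{-(j-i)/2}.$$
Since $D=PDP$ is symmetric and $\sum_jQ_j=P$, the Schur test yields $\|D\|\lesssim W$. $\square$

**Proof of Corollary 1.** If $\phi$ is not linear, then $h(x)\ne h(y)$ for some scalar pair at some scale. Taking $R=a$ gives $W_\phi(a)\gtrsim a$. The equivalence with (4) follows from Theorem 1 and homogeneity in $R$.

Suppose $x\phi''$ is bounded. Then $\phi'=O(\log(2/x))$, so $x^2h'=x\phi'-\phi$ tends to $0$ at the origin. Its derivative is $x\phi''$, so $xh'$ is bounded. So is $x^2h''=x\phi''-2xh'$. Thus the functions $x\mapsto h(tx)-h(t)$ are uniformly bounded in $C^2[1/4,1]$.

Extend them to functions $H_t$ with a common compact support and bounded $C^2$ norms. By Cauchy–Schwarz and Plancherel, $\int|\xi||\widehat H_t(\xi)|\,d\xi\lesssim1$. Now (4) follows from Fourier inversion and
$$\|e^{i\xi X/t}R-Re^{i\xi Y/t}\|\le|\xi|\,\|XR-RY\|/t.\qquad\square$$

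### B Proof of Theorem 2

If $\phi$ is Lipschitz, then $h$ has Lipschitz constant at most $8\operatorname{Lip}(\phi)/t$ on $[t/4,t]$. The upper bound follows from (5), Lemma 2 and Theorem 1.

For the example, we build a matrix that is bounded only through cancellation, and a function whose divided differences remove that cancellation.

*Step 1: the matrix.* For distinct $u,v\in\{0,1\}^d$, let $k(u,v)$ be the first coordinate in which they differ. Define the symmetric matrix
$$H_{uv}=(-1)^{k(u,v)}\,2^{k(u,v)-d},\qquad H_{uu}=0 .$$
For each $u$ and $k$, exactly $2^{d-k}$ strings $v$ have $k(u,v)=k$. So each $k$ contributes $1$ to the absolute row sum, and
$$\sum_v|H_{uv}|=d.\tag{12}$$

Let $M_k$ be conditional expectation given the first $k$ coordinates, under the uniform law, and let $M_{-1}=0$. Then $H$ is the martingale transform
$$H=\sum_{k=1}^d(-1)^k(2M_{k-1}-M_k).$$
On the range of $M_j-M_{j-1}$, the operator $2M_{k-1}-M_k$ equals $0$, $-1$ or $1$ according as $k<j$, $k=j$ or $k>j$. These ranges, for $0\le j\le d$, are orthogonal and span the space. Since the signs alternate, $\|H\|\le2$.

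*Step 2: the function.* Put
$$x_u=\sum_{k=1}^du_k4^{-k},\qquad y_u=\sum_{k=1}^d(-1)^ku_k4^{-k}.$$
If $k=k(u,v)$, the later digits contribute at most $4^{-k}/3$ to either difference. Hence
$$|x_u-x_v|\ge\tfrac23\,4^{-k},\qquad\tfrac12\le(-1)^k\,\frac{y_u-y_v}{x_u-x_v}\le2.\tag{13}$$
Add the points $(-\frac12,0)$ and $(\frac23,0)$ to the points $(x_u,y_u)$. Join consecutive points by smooth steps whose slope is at most $3/2$ times that of the chord. This gives $F_d\in C_c^\infty(-1,1)$ with $F_d(x_u)=y_u$ and $|F_d'|\le3$. Let
$$G_0(x)=\sum_{d\ge1}\tfrac12\,4^{-d}\,F_d\big(2(4^dx-1)\big).$$
The summands have disjoint supports, so $G_0$ is smooth on $(0,\infty)$ with $|G_0'|\le3$.

By Carleman's theorem (1927), every continuous real function on $\mathbb R$ is a uniform limit of real entire functions. Choose such a function $\chi$ with $|\chi(w)-G_0'(e^w)|\le1/4$ on $\mathbb R$. Set
$$G(x)=\int_0^x\chi(\log y)\,dy,\qquad\phi(x)=x+\tfrac\eta4G(x).$$
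Then $G$ is real analytic on $(0,\infty)$ with $|G'|\le4$. Its divided differences are within $1/4$ of those of $G_0$.

*Step 3: the commutator.* Given small $a$, let $d=\lfloor\log_{16}(1/(2a))\rfloor$, $z_u=4^{-d}(1+x_u/2)$ and $Z=\operatorname{diag}(z_u)$. Then $\operatorname{Tr}Z\le\frac76\,2^{-d}\le1$, and $Z,Z$ is a pair at scale $t=2\cdot4^{-d}$. Define
$$R_{uv}=\frac a2\,\frac{H_{uv}}{z_u-z_v},\qquad R_{uu}=0 .$$
By (13), the absolute row and column sums of $R$ are at most
$$\frac a2\sum_{k=1}^d3\cdot4^{d+k}\le2a\,16^d\le1 .$$
So $\|R\|\le1$, and $\|[Z,R]\|=\frac a2\|H\|\le a$.

By (13) again, the divided difference of $G$ at $z_u,z_v$ has the sign of $H_{uv}$ and modulus at least $1/4$. Thus $[G(Z),R]_{uv}\ge\frac a8|H_{uv}|$. Testing on the constant vector and using (12),
$$\|[G(Z),R]\|\ge ad/8 .$$

With $h_G(x)=G(x)/x$, we have $|h_G|\le4$ and $[G(Z),R]=Z[h_G(Z),R]+[Z,R]h_G(Z)$. Therefore
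$$W_\phi(a)=\tfrac\eta4W_G(a)\ge\tfrac\eta4\,a\,(d/8-4),$$
and Theorem 1 gives the lower bound for $\Gamma_\phi$. Finally, $\|[\phi(Z),R]\|\ge a(\eta d/32-1)$, so Lemma 2 provides $Z_1$ and $Z_2$. $\square$

### C Proof of Theorem 3

**Construction.** Let $p=1/\beta$, $\epsilon=(\alpha-p-s)/7$ and $\tau=B/\epsilon$. For a sequence $\nu_k\downarrow0$, put $\ell_k=\nu_k^{1+\epsilon}$ and $\omega_k=\nu_k^{1+2\epsilon}$. Let $\phi$ be the continuous piecewise power with $\phi(1)=1$, exponent $\tau$ on each $[\ell_k,\nu_k]$, and exponent $s/2$ elsewhere. Then $\phi\in\mathcal C_s$, and (3) holds.

The ratio $\phi^2(\nu_k)/\nu_k^s$ depends only on the earlier choices. We can therefore choose $\nu_k<\omega_{k-1}$ inductively so that $\nu_k^\alpha\le8^{-k}$, $\phi^2(\nu_k)\ge\nu_k^{s+\epsilon}$, and $n_k=\ell_k^{-p}\phi^{-2}(\ell_k)$ is an integer. For $n=n_k$ we then have
$$\lambda_n=\ell_k,\qquad r_n=\ell_k^{-\gamma-p}/n,\qquad\ell_k^{-B}\le\nu_k^{-2B}\le n\le\nu_k^{-2B-1}.\tag{14}$$

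The input space is countable, and the kernel is block diagonal with two kinds of blocks.

- For each $j\ge1$ there is one atom of mass $\pi_j=c_0j^{-\alpha\beta}$. Its normalized indicator has eigenvalue $c_0j^{-\beta}$.
- For each $k$ there are two atoms of mass $\nu_k^\alpha$ each. The functions $e_k^\pm=(2\nu_k^\alpha)^{-1/2}(1,\pm1)$ have eigenvalues $\nu_k$ and $\omega_k$, respectively.

The constant $c_0$ makes the total mass one, which is possible since $\alpha\beta>1$. Direct substitution gives $K(x,x)\le1$ and Assumption 3. The pairs add only $O(\log(1/t))$ eigenvalues above $t$, so Assumption 2 holds.

**Part 1.** Let $f_0$ be the projection of $f_\rho$ onto $\operatorname{span}\{e_j:\mu_j>\lambda_n\}$. The event $\mathcal S_{\lambda_n}$ has probability tending to one. On it, every $v$ in this span satisfies $\|v\|_\gamma^2\le2\lambda_n^{-\gamma}\|Sv\|^2$. The least squares fit $\hat f$ satisfies
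$$\mathbb E\|S(\hat f-f_0)\|^2\lesssim\phi^2(\lambda_n)+\lambda_n^{-p}/n .$$
Since $\|f_\rho-f_0\|_\gamma^2\le r_n$, the claim follows.

**Part 2.** Drop the index $k$. Put $b(t)=tg_\lambda(t)$ and $L=8\max\{E,F,1\}$. Then
$$|b(t)|\le\tfrac14\quad(t\le2\lambda/L),\qquad|1-b(t)|\le\tfrac14\quad(t\ge L\lambda/2).\tag{15}$$
The estimator acts separately on each block. On a single atom, its value is $b(\hat\mu)$ times the mean response there, where $\hat\mu$ is the eigenvalue multiplied by the ratio of empirical to true mass.

By (14) and Chernoff's bound, this ratio tends to one in probability, uniformly over atoms of mass $\gtrsim\omega^\alpha$. Given the inputs, each coefficient error is Gaussian. It is therefore at least as large as its mean in modulus with probability at least $1/2$.

*Case $\lambda\ge\nu/L$.* Choose a single atom with eigenvalue $\mu\in[2^{-\beta}\nu/L^2,\nu/L^2]$, and let $f_\rho$ be $\phi(\mu)$ times its eigenfunction. By (15), the mean coefficient error has modulus at least $\frac34\phi(\mu)$. By (3), $\phi^2(\mu)\gtrsim\nu^{s+\epsilon}\ge\nu$, while $r_n\le\nu^2$. The squared error is thus $\gtrsim\nu^{-1}r_n$ with probability at least $\frac12-o(1)$.

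*Case $L\omega\le\lambda<\nu/L$.* Let $f_\rho=\phi(\nu)e^+$. With $n_\pm$ the counts at the two atoms, put
$$\theta=\frac{n_++n_-}{2n\nu^\alpha},\qquad\zeta=\frac{n_+-n_-}{2n\nu^\alpha}.$$
In the orthonormal basis $\sqrt\nu\,e^+,\sqrt\omega\,e^-$, this block of $C_n$ is
$$\begin{pmatrix}\nu\theta&\sqrt{\nu\omega}\,\zeta\\\sqrt{\nu\omega}\,\zeta&\omega\theta\end{pmatrix}.$$
With probability tending to one, its eigenvalues satisfy $\hat\mu_1\in[\nu/2,2\nu]$ and $\hat\mu_2\le2\omega$. The off-diagonal entry of $b(C_n)$ is
$$\sqrt{\nu\omega}\,\zeta\;\frac{b(\hat\mu_1)-b(\hat\mu_2)}{\hat\mu_1-\hat\mu_2},$$
and the quotient is at least $1/(4\nu)$ by (15). So the conditional mean of the coefficient on $e^-$ has modulus at least $\phi(\nu)\omega|\zeta|/(4\nu)$, while the true coefficient is zero.

By the central limit theorem, $\zeta^2\ge1/(8n\nu^\alpha)$ with limiting probability above $0.6$. Hence, with probability above $1/4$, the squared error is
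$$\gtrsim\omega^{-\gamma}\nu^{s+5\epsilon-\alpha}/n\ \ge\ \nu^{s+p-\alpha+6\epsilon}\,r_n=\nu^{-\epsilon}r_n .$$

*Case $\lambda<L\omega$.* Let $f_\rho=0$. There are $\asymp\omega^{-p}$ single atoms with eigenvalues in $[L^2\omega,2L^2\omega]$. By (15), their estimated coefficients are conditionally independent centered Gaussians of variance $\gtrsim1/n$. With probability tending to one, the squared error is $\gtrsim\omega^{-\gamma-p}/n\ge\nu^{-p\epsilon}r_n$.

All estimates are uniform in $\lambda$, and (14) turns each power of $1/\nu$ into a positive power of $n$. $\square$

### D Proof of Theorem 4

Let $M=2m$ and $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_M)$. Let $\widehat G$ be the empirical Gram matrix of $e_1,\dots,e_M$. On $\mathcal S_{\mu_M}$, which has probability at least $2/3$, we have $\frac12I\preceq\widehat G\preceq\frac32I$.

The coefficient of $K_x$ on $e_j$ is $\mu_je_j(x)$. Given the inputs, the first $M$ coefficients of the $m$ sketch vectors are therefore $\Lambda\widehat G^{1/2}\xi_i$, with $\xi_i$ independent standard Gaussian vectors. Let $\Xi$ be the span of the $\xi_i$.

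Choose $j\le M$ maximizing $\phi(\mu_j)/\mu_j$. Let $f_\rho=\phi(\mu_j)e_j$, with coefficient vector $\mathbf f\in\mathbb R^M$. For every $v\in\operatorname{Ran}P$, with first $M$ coefficients $\mathbf v$,
$$\|v-f_\rho\|_\gamma^2\ge\mu_M^{2-\gamma}\|\Lambda^{-1}(\mathbf v-\mathbf f)\|^2\ge\tfrac12\mu_M^{2-\gamma}\operatorname{dist}^2(\widehat G^{-1/2}\Lambda^{-1}\mathbf f,\ \Xi).$$
The spaces $\Xi$ and $\Xi^\perp$ have the same distribution. With conditional probability at least $1/2$, the squared distance is thus at least half the squared length. In that event
$$\|v-f_\rho\|_\gamma^2\ge\tfrac16\,\mu_M^{2-\gamma}\,\phi^2(\mu_j)/\mu_j^2 .$$

For $t\in[\mu_M,1]$, the largest eigenvalue not exceeding $t$ is comparable to $t$. So (3) gives $\phi(\mu_j)/\mu_j\gtrsim\bar\phi(\mu_M)/\mu_M$. The result follows from $\mu_M\asymp m^{-\beta}$ and (1). $\square$

### E Proof of Theorem 5

Work on the event that $\mathcal S_\lambda$ holds and $P$ is $a$-accurate. We bound the second moment of the error on this event and then apply Markov's inequality.

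Put $T=PC_nP$, $r(t)=1-tg_\lambda(t)$ and $\mathcal A=g_\lambda(T)PS^*$. For $t\ge\lambda$,
$$P(C+t)P\preceq\tfrac43(T+t).\tag{16}$$
Since $x^{1-\gamma}\le\lambda^{-\gamma}(x+\lambda)$, this gives
$$\|v\|_\gamma\le2\lambda^{-\gamma/2}\|(T+\lambda)^{1/2}v\|,\qquad v\in\operatorname{Ran}P.\tag{17}$$

Let $f_0$ be the part of $f_\rho$ on eigenvalues greater than $\lambda$. It is a finite sum, and $f_0=C^{1/2}w$ with $\|w\|\le\bar\phi(\lambda)/\lambda$. Write $\mathbf y=Sf_0+\mathbf d+\boldsymbol\varepsilon$, where $\mathbf d$ and $\boldsymbol\varepsilon$ are the normalized samples of $f_\rho-f_0$ and of the noise. Then
$$f^{rp}_{n,\lambda}-f_\rho=\mathcal A\boldsymbol\varepsilon+\mathcal A\big(\mathbf d+S(I-P)f_0\big)-(f_\rho-f_0)-(I-P)f_0-r(T)Pf_0 .$$

**The first four terms.** The operator $(T+\lambda)^{1/2}\mathcal A$ has norm at most $2E$. Its squared Hilbert–Schmidt norm is at most $4E^2\operatorname{Tr}T(T+\lambda)^{-1}$. By eigenvalue interlacing and concavity, this trace has expectation at most $\mathcal N(\lambda)$. Conditioning on the inputs and $P$ gives
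$$\mathbb E\|(T+\lambda)^{1/2}\mathcal A\boldsymbol\varepsilon\|^2\lesssim\sigma^2\lambda^{-1/\beta}/n .$$
Next, $\mathbb E\|\mathbf d\|^2\le\phi^2(\lambda)$. Also $\|f_\rho-f_0\|_\gamma\le\lambda^{-\gamma/2}\phi(\lambda)$, because $\gamma\le s$.

Jensen's inequality gives $\|C^{(1-\gamma)/2}(I-P)\|^2\le a^{1-\gamma}$. By accuracy,
$$\|S(I-P)f_0\|\le a\|w\|\le\Delta_*,\qquad\|(I-P)f_0\|_\gamma\le a^{1-\gamma/2}\|w\|\le\lambda^{-\gamma/2}\Delta_* .$$
With (17), the first four terms obey the stated bound.

**The last term.** Let $t_j=2^j\lambda$, $Q_0=\mathbf 1_{[0,\lambda]}(T)$, and $Q_j=\mathbf 1_{(t_{j-1},t_j]}(T)$ for $j\ge1$. By the filter conditions,
$$\|(T+\lambda)^{1/2}r(T)Pf_0\|\lesssim\Big\|\big(t_j^{1/2}2^{-j\tau}\|Q_jPf_0\|\big)_{j\ge0}\Big\|_{\ell^2}.\tag{18}$$
For each $j$, split $f_0=u_j+v_j$, where $u_j$ lies on the eigenvalues of $C$ up to $2t_j$ and $v_j$ on the larger ones.

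By (3), the part of $f_0$ on eigenvalues in $(t_{k-1},t_k]$ has $\mathcal H$-norm $\lesssim\phi(\lambda)2^{k\tau}t_k^{-1/2}b_k$, where $\sum_kb_k^2\le1$. Hence
$$t_j^{1/2}2^{-j\tau}\|u_j\|\lesssim\phi(\lambda)\sum_{k\le j+1}2^{-(j-k)(\tau-1/2)}\,b_k .$$
By Young's convolution inequality, the $u_j$ contribute $\lesssim\phi(\lambda)$ to (18).

For $v_j$, put
$$V=PC-TP=P(C-C_n)+PC_n(I-P).$$
Iterating the identity $Pv=VC^{-1}v+TPC^{-1}v$ gives
$$\|Q_jPv_j\|\le\sum_{l\ge0}\|Q_jVv_{jl}\|,\qquad v_{jl}=t_j^{\,l}\,C^{-l-1}v_j .$$
The remainder tends to zero because $\|TQ_j\|\le t_j$ and $v_j$ lies on eigenvalues above $2t_j$. The vectors $v_{jl}$ are deterministic, with
$$\|v_{jl}\|_\rho\le2^{-l}\|w\|,\qquad\|C^{-1/2}v_{jl}\|\le2^{-l}\|w\|/t_j .$$

Using (16), the bound $\|Q_jPC_n^{1/2}\|^2\le t_j$, and accuracy, we obtain
$$\|Q_jVv_{jl}\|\lesssim t_j^{1/2}\Big(\xi_{jl}+2^{-l}\,\frac{a\|w\|}{t_j}\Big),\qquad\xi_{jl}=\|(C+t_j)^{-1/2}(C-C_n)v_{jl}\| .$$
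Here $\xi_{jl}$ is the norm of a centered i.i.d. average, so
$$\mathbb E\,\xi_{jl}^2\le\frac1n\,\mathbb E\big[v_{jl}(x)^2\langle K_x,(C+t_j)^{-1}K_x\rangle\big]\le\frac{A^2\,4^{-l}\|w\|^2}{n\,t_j^\alpha}.$$

Since $t_j2^{-j\tau}\le\lambda$, the $v_j$ contribute at most a multiple of $\lambda\sum_{j,l}(\xi_{jl}+2^{-l}a\|w\|/t_j)$ to (18). Both series are geometric. By Minkowski's inequality, the root mean square of this contribution is
$$\lesssim\bar\phi(\lambda)\Big(\frac1{\sqrt{n\lambda^\alpha}}+\frac a\lambda\Big).$$
Together with (17), this completes the proof. $\square$

### F Proofs of Lemma 1 and Corollary 2

**Lemma 1.** The upper bound in (1) is immediate. For the lower bound, let $t$ attain the maximum defining $\bar\phi(a)$. If $t\ge b$, then $\bar\phi(b)\ge(b/a)\bar\phi(a)$. Otherwise,
$$\bar\phi(b)\ge\phi(b)\ge(b/t)^{s/2}(t/a)\,\bar\phi(a)\ge(b/a)^{s'/2}\,\bar\phi(a).$$

An operator monotone $\psi$ is concave, so $\psi(t)/t$ is non-increasing. Thus $\psi\ge\phi$ implies $\psi\ge\bar\phi$.

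Extend $\bar\phi$ as a constant beyond $1$. Since $\bar\phi(t)\le\bar\phi(a)(1+t/a)$ for all $t$ and $a$, its least concave majorant is at most $2\bar\phi$. That majorant has the form $\int\min\{t,x\}\,d\pi(x)$ for a positive measure $\pi$. The function $\psi(t)=2\int\frac{tx}{t+x}\,d\pi(x)$ is operator monotone and lies between $\bar\phi$ and $4\bar\phi$. $\square$

**Corollary 2.** Put $a_n=m_n^{-\beta}\le\lambda_n$. For $a=a_n$ and $\lambda=\lambda_n$, we have $\Delta_*=\phi(\lambda_n)$.

We first check (2). Let $q=s'+1/\beta>\alpha$. By (1), $\phi^2(t)\le\bar\phi^2(t)\le\phi^2(1)t^{s'}$. Hence $\lambda_n\ge n^{-1/q}$ and
$$a_n\ge\lambda_n\,\phi^2(\lambda_n)/\bar\phi^2(\lambda_n)\ge\lambda_n^{1-q}/n .$$
If $q\le1$, this gives $a_n\ge n^{-1/q}$. If $q>1$, use $\lambda_n\lesssim n^{-1/(2\tau+1/\beta)}$, which follows from (3). In both cases $na_n^\alpha$ exceeds a positive power of $n$. So for large $n$, (2) holds at all levels $\eta\gtrsim a_n$, and $m_n=o(n)$.

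*Part 1.* Let $\hat\mu_j$ be the eigenvalues of $C_n$. Theorem 10.6 of Halko et al. (2011), with target rank and oversampling both $2l$, gives for $4l\le\min\{m,n\}$
$$\mathbb E_{\mathbf G}\|C_n^{1/2}(I-P)\|\lesssim\hat\mu_{2l+1}^{1/2}+\Big(\frac1l\sum_{j>2l}\hat\mu_j\Big)^{1/2}\lesssim\Big(\frac1l\sum_{j>l}\hat\mu_j\Big)^{1/2}.$$
The last sum is at most the trace of $C_n$ on the orthogonal complement of $e_1,\dots,e_l$. That trace has mean $\sum_{j>l}\mu_j\lesssim l^{1-\beta}$.

Take $l$ to be a large multiple of $m_n$. By Markov's inequality, $\|C_n^{1/2}(I-P)\|^2\le a_n/2$ with probability as close to one as desired. On $\mathcal S_{a_n}$, this implies that $P$ is $a_n$-accurate. Theorem 5 and Remark 2 give the claim.

*Part 2.* Let $\Psi(a)=a^{-\gamma}\bar\phi^2(a)$. The upper bound in (1) gives
$$\Psi(a_n)\ge a_n^{2-\gamma}\,\bar\phi^2(\lambda_n)/\lambda_n^2=r_n .$$
The lower bound in (1) gives $\Psi(m^{-\beta})\ge(m_n/m)^{\beta(s'-\gamma)}\Psi(a_n)$. Now apply Theorem 4.

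*Part 3.* We have $m_n\asymp\mathcal N(\lambda_n)$ exactly when $\bar\phi/\phi$ is bounded along the sequence $\lambda_n$. Since $\lambda_1=1$ and $\lambda_{n+1}\ge2^{-\beta}\lambda_n$, (1) shows that this is equivalent to $\bar\phi\lesssim\phi$ on $(0,1]$. By Lemma 1, the latter holds exactly when $\phi$ is comparable to an operator monotone function. $\square$

## References

- Aleksandrov, A. B. and Peller, V. V. (2010). Operator Hölder–Zygmund functions. *Adv. Math.* 224.
- Aleksandrov, A. B. and Peller, V. V. (2011). Estimates of operator moduli of continuity. *J. Funct. Anal.* 261.
- Bauer, F., Pereverzev, S. and Rosasco, L. (2007). On regularization algorithms in learning theory. *J. Complexity* 23.
- Carleman, T. (1927). Sur un théorème de Weierstrass. *Ark. Mat. Astr. Fys.* 20B.
- Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7.
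- Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *JMLR* 21.
- Gupta, N. and Sivananthan, S. (2025). Revisiting general source condition in learning over a Hilbert space. Preprint.
- Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* 53.
- Laptev, A. and Safarov, Yu. (1996). Szegő type limit theorems. *J. Funct. Anal.* 138.
- Lin, J. and Cevher, V. (2020). Convergences of regularized algorithms and stochastic gradient methods with random projections. *JMLR* 21.
- Lin, J., Rudi, A., Rosasco, L. and Cevher, V. (2020). Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces. *Appl. Comput. Harmon. Anal.* 48.
- Mathé, P. and Pereverzev, S. V. (2003). Discretization strategy for linear ill-posed problems in variable Hilbert scales. *Inverse Problems* 19.
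- Myleiko, G., Pereverzyev Jr., S. and Solodky, S. (2019). Regularized Nyström subsampling in regression and ranking problems under general smoothness assumptions. *Anal. Appl.* 17.
- Peetre, J. (1968). On interpolation functions II. *Acta Sci. Math. (Szeged)* 29.
- Rudi, A., Camoriano, R. and Rosasco, L. (2015). Less is more: Nyström computational regularization. *NeurIPS*.
- Wang, C. and Wang, Y. (2026). Random projections for spectral algorithms: optimal rates in Sobolev norms. arXiv:2610.30948.
- Wenzel, T. (2026). Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808.
- Yang, Y., Pilanci, M. and Wainwright, M. J. (2017). Randomized sketches for kernels: fast and optimal nonparametric regression. *Ann. Statist.* 45.
- Zhang, H., Li, Y. and Lin, Q. (2024). On the optimality of misspecified spectral algorithms. *JMLR* 25.
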